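# A Short Proof of the Non-Asymptotic Guarantee for Navigate-and-Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Policy Identification asks a learner to find an optimal policy of an unknown Markov Decision Process from one trajectory, with prescribed confidence and as few steps as possible. Lazzaro, Russo and Pacchiano recently gave a non-asymptotic bound on the expected stopping time of the Navigate-and-Stop algorithm. We give a short, self-contained proof of that bound, for the same algorithm and with an error term of no larger order. The visit counts approximately solve the balance equations of one fixed Markov chain, so one concentration event and one matrix inverse replace the analysis of time-varying chains. We also show that the uniform sharpness condition used in both proofs cannot in general be weakened to sharpness at the true model.

## 1 Introduction

In Best Policy Identification (BPI), a learner explores a discounted Markov Decision Process (MDP) until it can name an optimal policy with error probability at most $\delta$. Al Marjani, Garivier and Proutiere [1] showed that on a single trajectory this asymptotically takes at least $T(M)\log(1/\delta)$ steps, where $T(M)$ is a characteristic time of the model. They also introduced Navigate-and-Stop (NaS), which estimates the model, follows the sampling policy that is optimal for the estimate, and stops by a likelihood ratio test.

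Lazzaro, Russo and Pacchiano [5, Theorem 6] gave a bound for NaS at every confidence level. Their proof solves a Poisson equation for each policy played and controls the solutions through uniform mixing estimates. It then compares the stopping statistic with the allocation problems of all earlier rounds. Yet the policies played all approach one limit, which suggests a question:

*Is it enough to analyze the Markov chain of the limiting policy?*

**Contributions.** We show that it is.

**1.** We reprove [5, Theorem 6] from one concentration event and the fundamental matrix of that chain. The same matrix controls both the visit counts and the perturbation of feasible allocations. Time-varying Poisson equations, mixing estimates, Hoffman's error bound and the comparison across rounds all disappear. The full argument is Appendix A, and it uses no lemma of [5].

**2.** The argument gives an explicit error term. Under linear sharpness, the expected stopping time is at most $B_\delta+\tilde O(B_\delta^{3/4}+B_\delta^{1-\alpha})$, where $B_\delta=T(M)\log(1/\delta)$ and $\alpha$ is the forcing exponent.

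**3.** Sharpness is introduced at the true model in [5, Section 4.1], while the formal condition (A4) of that paper is uniform over nearby models. We use (A4), and give a two-state example in which the theorem fails under the weaker reading.

## 2 Problem Setting

**Markov Decision Processes.** There are $S$ states and $A$ actions, and $\mathcal Z$ is the set of pairs $z=(s,a)$. The discount factor and the deterministic rewards are known, so we identify a model with its transition kernel. The true model $M$ has kernel $P$ and belongs to a given class $\mathcal M$. For a model $M'$ with kernel $P'$, let $\Pi^\star(M')$ be its set of deterministic optimal policies, and put
$$\|M'-M\|=\max_z\|P'(\cdot|z)-P(\cdot|z)\|_1 .$$
Vectors on $\mathcal Z$ are rows. We write $\bar w(s)=\sum_a w(s,a)$ and $wP=\sum_z w(z)P(\cdot|z)$.

### 2.1 Characteristic Time

Define the alternatives, the objective and the feasible allocations by
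$$
\begin{aligned}
\mathrm{Alt}(M')&=\{Q\in\mathcal M: P'\ll Q,\ \Pi^\star(Q)\cap\Pi^\star(M')=\emptyset\},\\
J_{M'}(w)&=\inf_{Q\in \mathrm{Alt}(M')}\sum_z w(z)\,\mathrm{KL}\big(P'(\cdot|z),Q(\cdot|z)\big),\qquad w\ge0,\\
\Omega(M')&=\{\omega\in\Delta(\mathcal Z):\bar\omega=\omega P'\}.
\end{aligned}
$$
As an infimum of linear forms with nonnegative coefficients, $J_{M'}$ is nondecreasing, positively homogeneous, concave and upper semicontinuous. It therefore attains its maximum $J^\star_{M'}$ over $\Omega(M')$ on a compact convex set $\Omega^\star(M')$. Let $\omega^\star(M')$ be the point of least Euclidean norm in this set.

An allocation induces the policy $\pi_\omega(a|s)=\omega(s,a)/\bar\omega(s)$, chosen arbitrarily where $\bar\omega(s)=0$. For the true model we write
$$J^\star=J^\star_M=T(M)^{-1},\qquad \omega^\star=\omega^\star(M),\qquad \pi^\star=\pi_{\omega^\star},\qquad \rho=\min_z\omega^\star(z).$$

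### 2.2 Assumptions

**Assumption 1.** $M$ is communicating and has a unique optimal policy.

**Assumption 2.** For a known kernel $\mu$ and a known $L>1$, the kernel $P$ lies in the set $G$ of kernels $Q$ with $\mu/L\le Q\le L\mu$ entrywise.

All kernels in $G$ have the same support. Let $p>0$ be a lower bound on their nonzero entries. Let $m-1$ be the largest distance between two states in the directed graph of possible transitions.

As in [5], we take $\mathrm{Alt}(M)$ to be nonempty, so $S,A\ge2$. We may also suppose that $T(M)<\infty$ and $\rho>0$, since otherwise the bound of [5] is infinite. Positivity of $\rho$ is what Assumption 3 of [5] is used for. We need neither that assumption itself nor aperiodicity.

## 3 Navigate-and-Stop Algorithm

We study Algorithm 1 of [5]. Its parameters are $\alpha,\beta,\nu\in(0,1)$, with $\theta:=\alpha+\beta<1$.

**Empirical estimates.** Let $N_k(s)$, $N_k(z)$ and $N_k(z,s')$ count states, pairs and transitions in the first $k$ rounds, and let $N_k=(N_k(z))_z$. The estimate $M_k$ is a row-by-row $\ell_1$ projection of the empirical kernel onto $G$. Unvisited rows of the empirical kernel are uniform.

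**Sampling rule.** In round $k$, with $n=N_{k-1}(s_k)$, the action is drawn from
$$\pi_k=(1-\epsilon_k)\,\pi_{\omega^\star(M_{k-1})}+\epsilon_k\,\pi_{f,k},\qquad \epsilon_k=\max\{1+\nu,n\}^{-\alpha},$$
where
$$\pi_{f,k}(a|s_k)\propto\exp\left(-\frac{\beta\log(n)\,N_{k-1}(s_k,a)}{\max_bN_{k-1}(s_k,b)-\min_bN_{k-1}(s_k,b)}\right).$$
The forcing policy $\pi_{f,k}$ is uniform if the counts are tied, and otherwise its entries differ by a factor of at most $n^\beta$. Hence, if round $k$ is the $i$-th visit to $s_k$,
$$\pi_k(a|s_k)\ge \frac{i^{-\theta}}{2A}\quad\text{for all }a,\qquad \epsilon_k\le 2i^{-\alpha}.\tag{1}$$
For the analysis, we let sampling continue forever.

**Stopping rule.** The algorithm stops at $\tau_\delta=\inf\{t\ge1:J_{M_t}(N_t)\ge b(t,\delta)\}$, where
$$b(t,\delta)=\log(1/\delta)+(S-1)\sum_z\log\Big(e\Big[1+\frac{N_t(z)}{S-1}\Big]\Big).$$
It then returns an optimal policy of its estimate. Like [5, Theorem 6], our results concern the stopping time. About the threshold we use only
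$$\log(1/\delta)<b(t,\delta)\le\log(1/\delta)+S^2A\log(2et).\tag{2}$$

## 4 Non-Asymptotic Upper Bound for NaS

### 4.1 Sharpness of the Objective Function

Following condition (A4) of [5, Appendix D.1], a *sharpness function* is a nondecreasing $\varphi$ with $\varphi(0)=0$ such that, for all $M'\in G$ near $M$,
$$\mathrm{dist}_\infty\big(\omega,\Omega^\star(M')\big)\le\varphi\big(J^\star_{M'}-J_{M'}(\omega)\big)\qquad\text{for all }\omega\in\Omega(M').\tag{3}$$
We may suppose that $\varphi(0+)=0$. Otherwise the error term of [5] is at least linear in $t$, and its bound says nothing.

It is enough to know (3) within a fixed distance $d$ of $\Omega^\star(M')$. Concavity then extends it to every allocation whose gap $g$ has $\varphi(g)<d$, and the proof needs only small gaps.

If $\Omega^\star(M)$ is a single point, our proof needs (3) only at $M'=M$. In general that is not enough.

**Proposition 1.** There is a two-state instance satisfying Assumptions 1–3 of [5], with $\rho>0$, for which (3) holds at $M'=M$ with $\varphi(u)=u$, but
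$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\ge\frac76\,T(M).$$

No bound with a sublinear error term can hold for this instance. The construction is in Appendix B and plays no part in the proof of the upper bound.

### 4.2 Implicit and Explicit Upper Bounds

Let $K(z,(s',a'))=P(s'|z)\pi^\star(a'|s')$ be the chain of the limiting policy, and let
$$\kappa=\|(I-K+\mathbf 1\omega^\star)^{-1}\|_\infty ,$$
which is $\kappa_M$ in [5]. Put $\Lambda=2\log L$ if $\mathcal M\subseteq G$, the case to which the divergence estimates of [5] apply. For any other class put $\Lambda=(J^\star/\rho+\log S)/p$. With $\lambda_t=\log(8S^2At^3)$ and $C=2\Lambda+2\kappa J^\star/\rho$, define
$$\psi_t(u)=6\sqrt{\frac{S\lambda_t}{\rho u}},\qquad f(u)=\frac{4(S/u)^\alpha}{1-\alpha},\qquad \xi(\zeta)=\min\left\{2,\ \frac2\rho\sqrt{\frac{\kappa\zeta}{\rho}+\varphi(C\zeta)}\right\}.$$
These measure the statistical error, the cost of forcing, and the policy error caused by a model error $\zeta$.

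We also need a start-up time. Fix $\zeta_0\in(0,1]$ such that $\xi(\zeta_0)\le\rho/(4\kappa)$, and such that every $M'\in G$ within $\zeta_0$ of $M$ satisfies (3) and $\Pi^\star(M')=\Pi^\star(M)$. This is possible because action gaps are continuous in the kernel. Put
$$k_t=\Big\lceil S\big(16S\lambda_t(64A/p)^m\zeta_0^{-2}\big)^{(1-\theta)^{-m}}\Big\rceil .$$
Since $k_t$ is polylogarithmic in $t$, there is a least integer $t_M\ge2$ such that
$$\psi_t(\sqrt t)+f(\sqrt t)+\frac{2k_t}{\sqrt t}\le\frac{\rho}{4\kappa}\qquad\text{for all }t\ge t_M.\tag{4}$$
It does not depend on $\delta$.

**Theorem 2.** Under Assumptions 1 and 2, for every $\delta\in(0,1)$,
$$\mathbb E[\tau_\delta]\le\inf\big\{t\in\mathbb N:\ t\ge t_M,\ \log(1/\delta)\le t\,T(M)^{-1}-\ell(t)\big\}+2,$$
where
$$\ell(t)=S^2A\log(2et)+\Lambda\kappa\Big[3t\psi_t(t)+tf(t)+\int_0^t\xi(\psi_t(u))\,du\Big]=o(t).$$

This contains the main theorem of [5].

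**Theorem 3** ([5, Theorem 6]). Under the same assumptions, with $\ell_0(t)=\ell(t)+t_M/T(M)$, for every $\delta\in(0,1)$,
$$\mathbb E[\tau_\delta]\le\inf\big\{t\in\mathbb N: b(t,\delta)<(t-\sqrt t)\,T(M)^{-1}-\ell_0(t)\big\}+7.$$
Moreover $\ell_0(t)=O(U(t))$, where
$$
\begin{aligned}
U(t)={}&S^{5/2}A\log(L)\,(m\eta_m)^{-1/2}\,t^{(1+\theta)/2}\\
&+t\log(L)(\tilde L+\kappa)\tilde L\left[t^{-1/4}+\frac A\rho\,\varphi^{1/2}\big(Dt^{-(1-\theta)/4}\big)+\Big(\frac{m}{A\eta_m}\Big)^{\alpha}t^{-\alpha(1-\theta)/2}\right]
\end{aligned}
$$
and $D=S^{3/2}m^{1/2}A\log(L)(S^2+\kappa_\Omega)\eta_m^{-1/2}$.

Here $\eta_m$, $\tilde L$ and $\kappa_\Omega$ are the connectivity, mixing and feasible-set constants of [5]. They do not enter our proof, and the theorem holds for any positive values of them. The threshold $b$ may be read as the realized one or as its upper bound in (2).

**Remark 4.** The order of $\ell_0$ refers to a fixed instance as $t\to\infty$. The same holds in [5, Appendix C.6], where additive start-up terms are also absorbed into the order. For $\mathcal M\subseteq G$ we obtain more precisely
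$$\limsup_{t\to\infty}\frac{\ell_0(t)}{U(t)}\le \frac{4}{A\tilde L}.$$
In [5], $\tilde L$ serves to bound mixing constants that are at least $2$, and for such $\tilde L$ the right side is at most $1$.

**Corollary 5** (Asymptotics and linear sharpness). Let $B_\delta=T(M)\log(1/\delta)$. Then $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/B_\delta\le1$. If $\varphi(u)\le C_\varphi u$, then
$$\mathbb E[\tau_\delta]\le B_\delta+\tilde O\big(B_\delta^{3/4}+B_\delta^{1-\alpha}\big),$$
with instance-dependent constants.

The corresponding exponents in [5] are $(7+\theta)/8$ and $1-\alpha(1-\theta)/2$.

## 5 Related Work & Discussion

The closest work is [5], to which Theorem 3 and this version of NaS are due. Its Poisson-equation analysis builds on [1] and on Russo and Vannella [10], from whom the forcing policy also comes. We know of no other proof of the theorem. We keep two ideas from [5] and prove them again: the Lipschitz estimate for the divergence on $G$, and the use of sharpness and projection inequalities to compare minimum-norm allocations. Bounding an expected stopping time through good events is standard in bandits [3, 4, 8].

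That visit counts nearly satisfy the balance equations under any policy is classical; see Altman and Shwartz [2] and Mannor and Tsitsiklis [6]. It underlies the lower bound in [1], and Wang [14] uses a pathwise form for a different algorithm in average-reward identification. Perturbation bounds through the fundamental matrix go back to Schweitzer [11] and also appear in [5]. Our simplification is to apply that matrix directly to the counts and to the allocations. Lemma 6 is a martingale version of Okamoto's square-root inequality for binomials [7]. Lemma 7 quantifies a familiar state-by-state exploration argument [9, 12].

We do not use the claim in [5, Appendix C.2] that forcing alone gives counts of order $t^{1-\theta}$. Its proof bounds the $n$-step probability of reaching a pair from below for every $n\le m$ and then takes $n=1$, although that probability can be zero. We instead obtain crude coverage from forcing, and then linear counts from tracking. The resulting $t_M$ can be doubly exponential in $m$, and we have not tried to optimize it.

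The alternatives in Proposition 1 lie outside $G$, as Assumption 2 permits. We do not know whether sharpness at $M$ alone suffices for special classes, such as $\mathcal M\subseteq G$.

## References

[1] A. Al Marjani, A. Garivier and A. Proutiere. Navigating to the best policy in Markov decision processes. *NeurIPS*, 2021.

[2] E. Altman and A. Shwartz. Markov decision problems and state-action frequencies. *SIAM J. Control Optim.* 29:786–809, 1991.

[3] R. Degenne, W. M. Koolen and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.

[4] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[5] J. Lazzaro, A. Russo and A. Pacchiano. Non-asymptotic best policy identification guarantees in online reinforcement learning. arXiv:2607.17201, 2026.

[6] S. Mannor and J. N. Tsitsiklis. On the empirical state-action frequencies in Markov decision processes under general policies. *Math. Oper. Res.* 30:545–561, 2005.

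[7] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10:29–35, 1959.

[8] R. Poiani, M. Bernasconi and A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.

[9] A. Russo and A. Proutiere. Model-free active exploration in reinforcement learning. *NeurIPS*, 2023.

[10] A. Russo and F. Vannella. Multi-reward best policy identification. *NeurIPS*, 2024.

[11] P. J. Schweitzer. Perturbation theory and finite Markov chains. *J. Appl. Probab.* 5:401–413, 1968.

[12] S. Singh, T. Jaakkola, M. L. Littman and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning* 38:287–308, 2000.

[13] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[14] T. Wang. Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486, 2026.

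## Appendix A. Proof of the Non-Asymptotic Upper Bound

### A.1 Overview of the proof

On one good event, large counts give an accurate model (Lemma 7). An accurate model gives an accurate policy (Lemma 10), and accurate policies give frequencies near $\omega^\star$ (Proposition 8). Forcing starts this cycle, and we go around it twice. The first pass makes all counts linear, and the second gives the rate.

Beyond elementary facts about finite chains and MDPs, we use only Ville's inequality [13]: a nonnegative supermartingale starting at $1$ ever reaches $e^\lambda$ with probability at most $e^{-\lambda}$.

### A.2 Good Event

Fix $t$ and write $\lambda=\lambda_t$. The *compensator* of a sum of adapted indicators is the sum of their conditional expectations. Conditioning just before each action, $N_k(s,a)$ has compensator
$$Y_k(s,a)=\sum_{j\le k}\mathbf 1\{s_j=s\}\,\pi_j(a|s).$$
Conditioning just after each action, $N_k(z,s')$ has compensator $N_k(z)P(s'|z)$. Let $\mathcal E_t$ be the event that each of these counts $X_k$ and its compensator $Y_k$ satisfy
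$$\big|\sqrt{X_k}-\sqrt{Y_k}\big|\le\sqrt\lambda\qquad\text{for all }k\le t.$$

**Lemma 6.** $\mathbb P(\mathcal E_t^c)\le t^{-2}$.

*Proof.* For $v\ge0$, the process $W_k=v^{2X_k}e^{(1-v^2)Y_k}$, with $0^0=1$, is a supermartingale, since $1+(v^2-1)q\le e^{(v^2-1)q}$.

Fix $n\in\{0,\dots,t\}$. A violation with $X_k=n$ means either $\sqrt{Y_k}>y:=\sqrt n+\sqrt\lambda$, or $\sqrt{Y_k}<y:=\sqrt n-\sqrt\lambda$. In each case $y>0$, and the choice $v=\sqrt n/y$ gives $(1-v^2)(Y_k-y^2)\ge0$. Using $\log v\ge1-1/v$ when $n>0$, we get
$$\log W_k\ge2(n-y\sqrt n)+y^2-n=(y-\sqrt n)^2=\lambda.$$
By Ville's inequality, each case has probability at most $e^{-\lambda}$. There are two cases, at most $2t$ values of $n$ and at most $2S^2A$ counts, and $8S^2At\,e^{-\lambda}=t^{-2}$. ∎

### A.3 Consequences of the Good Event

On $\mathcal E_t$, a compensator $Y\ge4\lambda$ forces $X\ge Y/4$. Also, if $d$ counts and their compensators both sum to $n$, then Cauchy–Schwarz gives
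$$\sum|X-Y|\le\sqrt\lambda\sum\big(\sqrt X+\sqrt Y\big)\le2\sqrt{d\lambda n}.\tag{5}$$

**Lemma 7.** On $\mathcal E_t$, for all $k\le t$,
$$\|M_k-M\|\le4\sqrt{S\lambda/\min_zN_k(z)}.\tag{6}$$
If $k_t\le k\le t$, then $\|M_k-M\|\le\zeta_0$.

*Proof.* By (5), row $z$ of the empirical kernel has $\ell_1$ error at most $2\sqrt{S\lambda/N_k(z)}$. Since $P\in G$, projection at most doubles this error. This proves (6).

For $y\ge\lambda$, put $F(y)=(64Ay/p)^{1/(1-\theta)}\ge y$, and suppose that $N_k(s)\ge F(y)$. By (1), for every action $a$,
$$Y_k(s,a)\ge N_k(s)^{1-\theta}/(2A)\ge32y/p,$$
so $N_k(s,a)\ge8y/p$. If $P(s'|s,a)>0$, then $N_k(s,a,s')$ has compensator at least $8y$, so it is at least $2y$. Hence $N_k(s')\ge2y-1\ge y$.

Thus $F(y)$ visits to a state yield $y$ visits to each of its actions and successors. Some state has at least $k/S$ visits, and every state is within $m-1$ steps of it. So $\min_zN_k(z)\ge y$ once $k/S$ is at least the $m$-fold iterate $F^{\circ m}(y)$. Finally,
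$$F^{\circ m}(y)\le\big((64A/p)^my\big)^{(1-\theta)^{-m}}.$$
Take $y=16S\lambda/\zeta_0^2$ and apply (6). ∎

### A.4 Distance to the Optimal Visitation Frequency

For a vector $v$ on states, write $(v\otimes\pi^\star)(s,a)=v(s)\pi^\star(a|s)$. This operation preserves the $\ell_1$ norm, and $wK=(wP)\otimes\pi^\star$.

Since $M$ is communicating and $\pi^\star>0$, the chain $K$ is irreducible, and its invariant vectors are the multiples of $\omega^\star$. The map $u\mapsto u(I-K+\mathbf 1\omega^\star)$ preserves the sum of entries. A vector in its kernel therefore has sum zero and is invariant, so it vanishes. The map is thus invertible, and $\kappa\ge1$ because it fixes $\omega^\star$. Consequently,
$$u\mapsto u(I-K)\ \text{ is a bijection of the zero-sum vectors, on which }\ \|u\|_1\le\kappa\|u(I-K)\|_1.\tag{7}$$

Define the policy error $e(M')=\max_s\|\pi_{\omega^\star(M')}(\cdot|s)-\pi^\star(\cdot|s)\|_1\le2$.

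**Proposition 8.** On $\mathcal E_t$, for $1\le k\le t$,
$$\Big\|\frac{N_k}k-\omega^\star\Big\|_1\le\kappa\Big(\psi_t(k)+f(k)+\frac1k\sum_{j=0}^{k-1}e(M_j)\Big).$$

*Proof.* Apply (7) to $u=N_k-k\omega^\star$. With $Y_k=(Y_k(s,a))_{s,a}$, we have
$$u(I-K)=(N_k-Y_k)+(\bar N_k-N_kP)\otimes\pi^\star+(Y_k-\bar N_k\otimes\pi^\star).$$

The first term has norm at most $2\sqrt{SA\lambda k}$ by (5). For the second, consider the arrival counts $\sum_zN_k(z,\cdot)$. They are within $2$ of $\bar N_k$, since only the two ends of the trajectory differ. By (5), they are within $2\sqrt{S^2A\lambda k}$ of $N_kP$. As $\rho\le1/(SA)$, the first two terms contribute at most $6\sqrt{S^2A\lambda k}\le k\psi_t(k)$.

The third term has norm at most
$$\sum_{j=1}^k\|\pi_j(\cdot|s_j)-\pi^\star(\cdot|s_j)\|_1\le\sum_{j=1}^k\big(e(M_{j-1})+2\epsilon_j\big).$$
By (1) and concavity, $\sum_{j\le k}2\epsilon_j\le\frac4{1-\alpha}\sum_sN_k(s)^{1-\alpha}\le kf(k)$. ∎

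### A.5 Stability of the Objective and the Policy

In this subsection, $M'\in G$ and $\zeta=\|M'-M\|\le\zeta_0$. The two models have the same support and optimal policy, so $\mathrm{Alt}(M')=\mathrm{Alt}(M)$.

**Lemma 9.** For every $\omega\in\Delta(\mathcal Z)$,
$$|J_{M'}(\omega)-J_M(\omega)|\le\Lambda\zeta,\qquad J_M(\omega)\ge J^\star-\Lambda\|\omega-\omega^\star\|_1.$$

*Proof.* Fix an alternative $Q$ and a row $z$, which we suppress. Along $P_u=P+u(P'-P)$, $0\le u\le1$,
$$\frac{d}{du}\mathrm{KL}(P_u,Q)=\sum_{s'}(P'-P)(s')\log\frac{P_u(s')}{Q(s')},$$
where the sum is over the support of $P$.

If $\mathcal M\subseteq G$, each logarithm has absolute value at most $2\log L$. Each divergence then changes by at most $\Lambda\zeta$ and lies in $[0,\Lambda]$, which gives both claims.

For a general class, note that $p\log(1/Q(s'))\le\sum P\log(1/Q)\le \mathrm{KL}(P,Q)+\log S$, and that $p\log(1/P_u(s'))\le p\log(1/p)\le\log S$. Each logarithm above therefore has absolute value at most $(\mathrm{KL}(P,Q)+\log S)/p$. Integrating, summing over rows and taking infima gives
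$$|J_{M'}(\omega)-J_M(\omega)|\le\zeta\,(J_M(\omega)+\log S)/p.$$
Both claims now follow from monotonicity and homogeneity of $J_M$, because
$$(1-\|\omega-\omega^\star\|_1/\rho)\,\omega^\star\le\omega\le\omega^\star/\rho.\qquad∎$$

**Lemma 10.** $e(M')\le\xi(\zeta)$.

*Proof.* Write $x=\omega^\star$, $y=\omega^\star(M')$ and $c=\kappa\zeta/\rho$.

*Step 1: move each allocation to the other model.* Let $x'\in\Omega(M')$ be the stationary law of $\pi^\star$ in $M'$. Then $x'(I-K)=(x'P'-x'P)\otimes\pi^\star$ has norm at most $\zeta$. By (7), $\|x'-x\|_1\le c\rho$, so
$$x'\ge(1-c)x,\qquad\|x'-x\|_\infty\le c.$$

Again by (7), there is a zero-sum $u$ with $u(I-K)=(yP-yP')\otimes\pi^\star$ and $\|u\|_1\le c\rho$. Summing over actions gives $\bar u-uP=yP-\bar y$, so $y+u$ satisfies the balance equations of $M$. The vector $u+cx$ is nonnegative and has mass $c$. Thus $y'=(y+u+cx)/(1+c)$ belongs to $\Omega(M)$, and
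$$y'\ge y/(1+c),\qquad\|y'-y\|_\infty\le c.$$

*Step 2: the moved allocations are nearly optimal.* Lemma 9, monotonicity and homogeneity give
$$J_{M'}(x')\ge J^\star-cJ^\star-\Lambda\zeta,\qquad J^\star_{M'}=J_{M'}(y)\le J_M(y')+cJ^\star+\Lambda\zeta.$$
Hence the nonnegative gaps $J^\star_{M'}-J_{M'}(x')$ and $J^\star-J_M(y')$ sum to at most $C\zeta$. Put $h=c+\varphi(C\zeta)$. By (3), there are $x''\in\Omega^\star(M')$ and $y''\in\Omega^\star(M)$ with $\|x''-x\|_\infty\le h$ and $\|y''-y\|_\infty\le h$.

*Step 3: use minimality of the norms.* Minimality on convex sets gives $\langle x,y''-x\rangle\ge0$ and $\langle y,x''-y\rangle\ge0$. Since $x$ and $y$ are probability vectors,
$$\|x-y\|_2^2\le\langle x,y''-y\rangle+\langle y,x''-x\rangle\le2h.$$
(If $\Omega^\star(M)=\{x\}$, then $y''=x$ and $\|x-y\|_2^2\le h\|x-y\|_1\le2h$, so sharpness at $M'$ is not needed.) Finally, for every state $s$,
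$$\|\pi_y(\cdot|s)-\pi_x(\cdot|s)\|_1\le\frac{2\|y(s,\cdot)-x(s,\cdot)\|_1}{\bar x(s)}\le\frac{2\sqrt{2Ah}}{A\rho}\le\frac{2\sqrt h}\rho.$$
The first inequality also holds when $\bar y(s)=0$, since its right side is then $2$. ∎

### A.6 Putting Everything Together

**Proof of Theorem 2.** Let $t\ge t_M$ and work on $\mathcal E_t$. By (4), $k_t\le\sqrt t$.

*First pass.* Lemmas 7 and 10 give $e(M_j)\le\xi(\zeta_0)\le\rho/(4\kappa)$ for $k_t\le j\le t$. For $\sqrt t\le k\le t$, Proposition 8 and (4) then give
$$\Big\|\frac{N_k}k-\omega^\star\Big\|_1\le\kappa\Big(\psi_t(\sqrt t)+f(\sqrt t)+\frac{2k_t}{\sqrt t}+\frac\rho{4\kappa}\Big)\le\frac\rho2.$$
Hence $\min_zN_k(z)\ge\rho k/2$.

*Second pass.* For the same $k$, (6) now gives $\|M_k-M\|\le\psi_t(k)$, so $e(M_k)\le\xi(\psi_t(k))$. Since $\xi(\psi_t(u))$ is nonincreasing in $u$ and $2(\sqrt t+1)\le t\psi_t(t)$,
$$\sum_{j=0}^{t-1}e(M_j)\le t\psi_t(t)+\int_0^t\xi(\psi_t(u))\,du.$$
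Lemma 9, Proposition 8 and $\kappa\ge1$ yield
$$
\begin{aligned}
J_{M_t}(N_t)&\ge tJ^\star-\Lambda t\psi_t(t)-\Lambda\|N_t-t\omega^\star\|_1\\
&\ge tJ^\star-\ell(t)+S^2A\log(2et).
\end{aligned}\tag{8}
$$

*The expectation.* The ratio $\lambda_t/t$ decreases to zero, and
$$\frac1t\int_0^t\xi(\psi_t(u))\,du=\int_0^1\xi\big(\psi_t(t)/\sqrt v\big)\,dv.$$
So $\ell(t)/t$ is nonincreasing, and it tends to zero by dominated convergence. The infimum $t_0$ in the theorem is therefore finite, and $\log(1/\delta)\le tJ^\star-\ell(t)$ for every $t\ge t_0$. For these $t$, (2) and (8) show that $\mathcal E_t\subseteq\{\tau_\delta\le t\}$. By Lemma 6,
$$\mathbb E[\tau_\delta]=\sum_{t\ge0}\mathbb P(\tau_\delta>t)\le t_0+\sum_{t\ge t_0}t^{-2}\le t_0+2.\qquad∎$$

**Proof of Theorem 3.** By (2), any $t$ in the set of Theorem 3 satisfies $0<\log(1/\delta)<(t-t_M)J^\star-\ell(t)$. It thus belongs to the set of Theorem 2, which proves the inequality.

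For the order of $\ell_0$, split the integral at $\sqrt t$ to bound it by $2\sqrt t+t\,\xi(\psi_t(\sqrt t))$. We have $\psi_t(\sqrt t)=O(t^{-1/4}\sqrt{\log t})$, so $C\psi_t(\sqrt t)\le Dt^{-(1-\theta)/4}$ for large $t$. Therefore
$$\ell_0(t)\le\frac{2\Lambda\kappa}\rho\,t\,\varphi^{1/2}\big(Dt^{-(1-\theta)/4}\big)+O\big(t^{7/8}\log t+t^{1-\alpha}\big).$$
The first term is a constant multiple of the sharpness term of $U$. The multiple is at most $4/(A\tilde L)$ when $\Lambda=2\log L$. The remainder is of smaller order than the last term of $U$, because $\alpha(1-\theta)/2<\min\{1/8,\alpha\}$. This also proves Remark 4. ∎

**Proof of Corollary 5.** Since $\ell(t)=o(t)$, for any fixed $a>1$ the integer $\lceil aB_\delta\rceil$ lies in the set of Theorem 2 when $\delta$ is small. This gives the first claim.

Under linear sharpness, $\xi(\psi_t(u))=O((\lambda_t/u)^{1/4})$. Hence $\ell(t)\le g(t):=c\,(t^{3/4}\log t+t^{1-\alpha})$ for $t\ge2$ and some constant $c$. For small $\delta$, the integer $\lceil B_\delta+T(M)g(2B_\delta)\rceil$ lies in $[t_M,2B_\delta]$, and so belongs to the set of Theorem 2. ∎

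## Appendix B. Sharpness at the True Model Is Not Enough

**Proof of Proposition 1.**

*Step 1: the true model.* There are states $1,2$ and actions *stay* and *move*. A kernel is specified by its four probabilities of leaving the current state. In $M$ these are $0$ for stay and $q=1/\sqrt2$ for move. The discount factor is $1/2$, and for a parameter $0<d<1/10$ the rewards are
$$r(1,\text{stay})=\tfrac12,\qquad r(1,\text{move})=\tfrac{1+q}2-d,\qquad r(2,\text{stay})=-d,\qquad r(2,\text{move})=-\tfrac q2.$$
Let $\pi=(\text{stay},\text{move})$ and $\pi'=(\text{move},\text{stay})$.

Under any kernel, a deterministic policy with rewards $r_1,r_2$ and leaving probabilities $l_1,l_2$ has value difference
$$H=V(1)-V(2)=\frac{2(r_1-r_2)}{1+l_1+l_2}\in(0,3).$$
Let $g_s$ be the leaving probability of move minus that of stay at state $s$. The action value of $\pi'(s)$ minus that of $\pi(s)$ is
$$q/2-d-g_sH/2.\tag{9}$$
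In $M$, the policy $\pi$ has $V=(1,0)$, and (9) equals $-d$ at both states. So $\pi$ is uniquely optimal. The model is communicating and is aperiodic under the uniform policy. Assumption 3 of [5] reads $d<\min\{q/2,\,1/2,\,1/4,\,q/4\}$, which holds.

*Step 2: the alternatives.* Put $c_1=2$ and $c_2=4$. Let $q_s^-<q<q_s^+$ solve $\mathrm{kl}(q,q_s^\pm)=c_s$, where $\mathrm{kl}$ is the binary divergence. Let $Q^{s,\pm}$ differ from $M$ only at state $s$, where stay leaves with probability $1-e^{-c_s}$ and move leaves with probability $q_s^\pm$.

In $Q^{s,\pm}$ we have $g_s<e^{-2}$, so (9) exceeds $q/2-d-\frac32e^{-2}>0$ at $s$. Thus $\pi'(s)$ is the only optimal action there. A tie at the other state would make $\pi'$ optimal and force $d=q(1-H)/2$, where the value difference $H$ of $\pi'$ does not depend on $d$. Choose $d$ to avoid these at most four values. Each $Q^{s,\pm}$ is then communicating and has a unique optimal policy different from $\pi$. Let $\mathcal M$ consist of $M$ and these four models.

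*Step 3: sharpness at $M$.* Both modified rows of $Q^{s,\pm}$ have divergence $c_s$ from those of $M$, so
$$J_M(\omega)=\min\{2\bar\omega(1),4\bar\omega(2)\}.$$
Feasibility means $\omega(1,\text{move})=\omega(2,\text{move})=:x$. Hence $T(M)=3/4$, and the optimal allocations are the feasible ones with $\bar\omega(1)=2/3$. The one of least norm has $x=1/4$, so $\rho=1/12$.

A feasible $\omega$ has gap at least $2|\bar\omega(1)-2/3|$. Replacing $\bar\omega(1)$ by $2/3$ and $x$ by $\min\{x,1/3\}$ makes it optimal and changes each entry by at most that amount. Thus (3) holds at $M$ with $\varphi(u)=u$.

*Step 4: the policy played.* Take $\mu=P$. Choose $L>1$ so close to $1$ that every model in $G$ has unique optimal policy $\pi$ and move probabilities $q'_s\in(q_s^-,q_s^+)$.

In $M_t$, the stay rows are exact. Each $q'_s$ is either rational or an endpoint of the interval allowed by $G$, so $q'_s\ne q$. It follows that $c'_s:=\min_\pm\mathrm{kl}(q'_s,q_s^\pm)<c_s$, and
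$$J_{M_t}(\omega)=\min_s\{c_s\,\omega(s,\text{stay})+c'_s\,\omega(s,\text{move})\}\le J_M(\omega).$$
The value $4/3$ is attained only by the feasible allocation with masses $2/3$ and $1/3$ on the two stay actions. So NaS moves only through forcing, and its sampling rule is symmetric in the two states.

*Step 5: the stopping time.* Start from a uniformly random state, and let $l=\log(1/\delta)$. Stopping at time $k$ requires $\min\{2N_k(1),4N_k(2)\}>l$. Hence $\tau_\delta\ge3l/4$ always.

By symmetry, $N_{\lfloor l\rfloor}(1)\le l/2$ with probability at least $1/2$, and on this event $\tau_\delta>l$. Therefore $\mathbb E[\tau_\delta]\ge7l/8=\frac76T(M)\,l$. By averaging, the stated limit superior also holds from at least one fixed initial state. ∎
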